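# Entropy as a Lyapunov function in nonsmooth optimization: faster randomized algorithms without bundles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lyapunov function defined on the probability law of the iterates is used to speed up algorithms that keep no bundle. For an $L$-Lipschitz convex function on $\mathbb R^n$ with a minimizer within distance $R$ of the starting point, a randomized momentum algorithm that stores $O(n)$ real numbers reaches accuracy $\varepsilon$ in $\tilde O(\sqrt n\,LR/\varepsilon)$ oracle calls. The underlying estimate also holds for nonconvex regular functions that have a smooth descent function. For a maximum of $N$ affine functions with a bounded initial sublevel set, a variable metric algorithm needs $n^{3/2}\sqrt{\ln N}$ iterations, up to logarithmic factors. Exact oracles and exact real arithmetic are assumed.

## 1 Introduction

### 1.1 Background

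We consider minimizing a nonsmooth function $f$ on $\mathbb R^n$, given a subroutine that returns the value of $f$ and one generalized gradient. Suppose for the moment that $f$ is convex and $L$-Lipschitz, with a minimizer within distance $R$ of the starting point. Three bounds on the number of calls needed for accuracy $\varepsilon$ are classical.

- The subgradient method stores a vector and uses $O((LR/\varepsilon)^2)$ calls [13], [15].
- The ellipsoid method, a variable metric subgradient method, stores a matrix and uses $O(n^2\ln(LR/\varepsilon))$ calls [13], [15].
- Cutting plane methods that maintain a bundle use $O(n\ln(nLR/\varepsilon))$ calls [19].

The first bound is optimal when $n\ge (LR/\varepsilon)^2$ [13]. The method of [14] combines the first two.

Teel [16] carried the bundle-free approach beyond convexity. Using the converse Lyapunov theorem of [18], he showed that a regular function has a *smooth descent function* on a compact range of levels free of stationary points. This function takes the place of the distance to the minimizer. Teel proposed quasi-Newton matrices and line searches as ways to speed up the resulting algorithm, but proved no gain in speed. The step size in his analysis is proportional to $L^{-2}$, as it is for the subgradient method.

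Such gains have been hard to establish even for convex functions. BFGS can fail on a piecewise affine convex function in the plane [21]. Randomized smoothing reduces the number of iterations, but still makes on the order of $\varepsilon^{-2}$ calls [8]. Woodworth and Srebro [20] asked whether the subgradient bound can be improved without substantially more memory. The recursive method of [3] does so when $\varepsilon$ is exponentially small in $n$. Lower bounds for limited memory appear in [10], [11]. For feasibility problems whose separation oracle may vary from call to call, the exponent $2$ is essentially optimal with nearly linear memory [2].

### 1.2 Contribution

We prove three bounds for randomized algorithms.

1. Let $f$ be locally Lipschitz and regular, with a smooth descent function on a band of levels (Assumption 1). A momentum algorithm obtains a fixed decrease, with probability at least $1/2$, in $\tilde O(\sqrt n\,\kappa)$ calls. The condition number $\kappa$ is *linear* in $L$ (Theorem 1 and Corollary 1). The algorithm never evaluates the descent function.
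2. For Lipschitz convex functions, and for Lipschitz regular star-convex ones, this gives $\tilde O(\sqrt n\,LR/\varepsilon)$ calls with $O(n)$ storage (Theorem 2). Up to logarithms, this improves the subgradient bound throughout the range $n\ll(LR/\varepsilon)^2$ in which improvement is possible.
3. For a maximum of $N$ affine functions with a bounded initial sublevel set, line searches and rank-one updates of one matrix give $\tilde O(n^{3/2}\sqrt{\ln N})$ iterations, with polylogarithmic dependence on $1/\varepsilon$ (Theorem 3). When $N$ and $LR/\varepsilon$ are polynomial in $n$, this improves the ellipsoid bound by nearly $\sqrt n$.

We do not prove the third bound for general convex functions. Cutting plane methods still make fewer calls. Storage is counted in real numbers, whereas [20] counts bits, and we do not analyze rounding.

The mechanism is as follows. Momentum without friction accelerates, but at a kink every step can inject energy, and bounding these errors one at a time leads back to $\varepsilon^{-2}$. We weight each gradient so that the injected energy is paid for by an increase in the entropy of the state. In $K$ steps the entropy can grow by only $O(n\ln K)$, so the errors cannot keep accumulating.

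Several ingredients are borrowed. Exponentially distributed steps are used for nonsmooth optimization in [22], and frictionless flows with resets in [17]. Reweighting vectors to keep their sum close to Gaussian is the idea of the self-balancing walk [1]. The velocity changes of Section 4.2 adapt those of the samplers in [4], [12]. Our comparison of a path with its reversal comes from statistical mechanics [7]. Unlike simulated annealing [9], the analysis needs no mixing estimate.

Section 2 fixes notation. Section 3 constructs the Lyapunov function and proves the basic estimate. Section 4 gives the minimization algorithms.

## 2 Definitions

We write $|\cdot|$ for the Euclidean norm, $|x|_M:=\sqrt{x^TMx}$, and $\|X\|_2:=(\mathbb E|X|^2)^{1/2}$. The standard normal density on $\mathbb R$ is $\varphi$. The symbol $\tilde O$ hides logarithmic factors.

For locally Lipschitz $f$, the **generalized gradient** $\partial f$ is that of Clarke [5]. The function is **regular** if its one-sided directional derivatives exist and equal Clarke's generalized ones. Convex functions and sums of regular functions are regular. An **oracle call** at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$. For regular $f$ this element is $\nabla f(x)$ wherever $f$ is differentiable, and hence almost everywhere.

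We call $f$ **star-convex** about a minimizer $z$, with $f^*:=f(z)$, if

$$\langle \xi,x-z\rangle\ge f(x)-f^*\qquad\forall x,\ \forall \xi\in\partial f(x).\tag{1}$$

A convex function is star-convex about each of its minimizers.

The **entropy** of a random vector $X$ with density $p$ is $\operatorname{Ent}(X):=-\mathbb E\ln p(X)$. We use three standard facts [6, Chapter 8].

- **(E1)** A $C^1$ change of some of the variables, which may depend measurably on the others, adds the expected logarithm of the absolute Jacobian.
- **(E2)** $\operatorname{Ent}(X,t)\le\operatorname{Ent}(X)-\mathbb E\ln q(t\mid X)$ for every conditional density $q$.
- **(E3)** Entropy is subadditive. For $X$ in $\mathbb R^n$, $\operatorname{Ent}(X)\le\frac n2\ln(2\pi e\|X-a\|_2^2/n)$, with equality for an isotropic Gaussian centered at $a$.

We also use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same constant.

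## 3 A Lyapunov function for a momentum iteration

The results of Sections 3.2 and 3.3 concern a point $\bar x$ and a desired decrease $\eta>0$.

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and regular. On the open set*

$$\mathcal C:=\{x:\ -\eta<f(x)-f(\bar x)<7\eta\}$$

*there is a $C^1$ function $V$ with $\Lambda$-Lipschitz gradient. The positive numbers $L,\mu,\kappa$ satisfy*

$$|\xi|\le L,\qquad\langle\nabla V(x),\xi\rangle\ge\mu\qquad\forall x\in\mathcal C,\ \forall\xi\in\partial f(x),\tag{2}$$

$$160\,\Lambda\eta\le\mu,\qquad L|\nabla V(\bar x)|\le\kappa\mu.\tag{3}$$

### 3.1 When Assumption 1 holds

*Star-convex functions.* Let $f$ be $L$-Lipschitz, regular and star-convex about $z$, and suppose $f(\bar x)-f^*\ge161\eta$. By (1), Assumption 1 holds with

$$V(x)=\tfrac12|x-z|^2,\qquad\Lambda=1,\qquad\mu=160\eta,\qquad\kappa\ge\frac{L|\bar x-z|}{160\eta}.\tag{4}$$

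*Regular functions.* Let $f$ be locally Lipschitz and regular, and let $\underline f<\overline f$. Suppose that $\{f\le\overline f\}$ is compact, that $\mathcal A:=\{f\le\underline f\}$ is nonempty, and that $0\notin\partial f(x)$ whenever $\underline f<f(x)\le\overline f$. By [16, Proposition 1 and (15)], there is a smooth function $V$ on a neighborhood of $\{f\le\overline f\}$, positive off $\mathcal A$, with $\langle\nabla V(x),\xi\rangle\ge V(x)$ for all $\xi\in\partial f(x)$.

Fix $\varepsilon>0$. On the compact set $\{\underline f+\varepsilon/2\le f\le\overline f\}$, let $L$ bound $|\xi|$, let $D$ bound $|\nabla V|$, let $\Lambda>0$ be a Lipschitz constant of $\nabla V$, and let $\mu>0$ be a lower bound for $V$. Then Assumption 1 holds whenever $\underline f+\varepsilon<f(\bar x)\le\overline f-\varepsilon$, with

$$\eta=\min\Big\{\frac{\mu}{160\Lambda},\frac\varepsilon7\Big\},\qquad\kappa=\frac{LD}\mu.\tag{5}$$

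### 3.2 The iteration and its free energy

Let $\chi$ be the odd $C^1$ function whose derivative equals $1$ on $[0,\frac14]$, equals $0$ on $[\frac34,\infty)$, and is affine in between. Then $|\chi|\le\frac12$, and $\chi'$ is $2$-Lipschitz. For $0<\gamma\le\frac15$ define

$$r_\gamma(s):=1-\chi(\gamma s),\qquad m_\gamma(s):=e^{\gamma s-\chi(\gamma s)},\qquad Z_\gamma:=\int m_\gamma\varphi.$$

Both $r_\gamma\varphi$ and $m_\gamma\varphi/Z_\gamma$ are positive probability densities. Let $T_\gamma$ be the increasing $C^1$ bijection of $\mathbb R$ given by

$$\int_{-\infty}^{T_\gamma(s)}r_\gamma\varphi=\frac1{Z_\gamma}\int_{-\infty}^{s}m_\gamma\varphi.\tag{6}$$

**Lemma 1** *For all $s$, we have $\gamma/2\le s-T_\gamma(s)\le3\gamma$ and*

$$\gamma s+\frac{T_\gamma(s)^2-s^2}{2}+r_\gamma(s)-1-\ln r_\gamma(T_\gamma(s))-\ln T_\gamma'(s)=\ln Z_\gamma\le e^{-1/(32\gamma^2)}.\tag{7}$$

**Proof.** Differentiating (6) and taking logarithms gives the equality in (7).

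Put $b=1/(4\gamma)$. Then $m_\gamma\le1$ on $(-\infty,b]$, and $m_\gamma(s)\le e^{\gamma s}$ for $s>b$. Hence

$$Z_\gamma-1\le e^{\gamma^2/2}\int_{b-\gamma}^\infty\varphi\le\tfrac12e^{b\gamma-b^2/2}\le e^{-1/(32\gamma^2)}.$$

Now let $S$ have density $m_\gamma\varphi/Z_\gamma$, so that $T_\gamma(S)$ has density $r_\gamma\varphi$. For $a>0$, the logarithm of the ratio of the density of $S-a$ to that of $T_\gamma(S)$ has derivative

$$-a+\gamma\Big[1-\chi'(\gamma s+\gamma a)+\frac{\chi'(\gamma s)}{r_\gamma(s)}\Big].$$

Since $0\le\chi'\le1$ and $\frac12\le r_\gamma\le\frac32$, the bracket lies in $[\frac23-2\gamma a,\ 2+2\gamma a]$. The ratio is therefore nondecreasing for $a=\gamma/2$ and nonincreasing for $a=3\gamma$.

A monotone ratio of densities orders the distribution functions, and thus the quantiles. This gives $s-3\gamma\le T_\gamma(s)\le s-\gamma/2$. ∎

Given an integer $K\ge3$, set

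$$\bar\gamma:=(32\ln K)^{-1/2},\qquad h:=7n\ln K,\qquad\tau:=\frac{\bar\gamma\eta}{hL}.$$

Let $g(x):=\bar\gamma\nabla f(x)/L$ at points of $\mathcal C$ where $f$ is differentiable, and $g(x):=0$ elsewhere. Thus $|g|\le\bar\gamma<\frac15$.

**Algorithm 1** *Draw $(x_0-\bar x)/\tau$ and $v_0$ independently from the standard normal law on $\mathbb R^n$. For $k=0,\dots,K-1$, draw an independent exponential variable $t_k$ of mean one and put*

$$x_{k+1}=x_k+\tau t_kv_k,\qquad v_{k+1}=v_k-\big(s-T_\gamma(s)\big)\,e,\tag{8}$$

*where $\gamma=|g(x_{k+1})|$, $e=g(x_{k+1})/\gamma$ and $s=\langle e,v_k\rangle$. If $\gamma=0$, put $v_{k+1}=v_k$. Return the point of least value among $\bar x,x_1,\dots,x_K$.*

Each pair $(x_k,v_k)$ has a density, so one oracle call almost surely determines $g(x_k)$. Apart from the scalar equation (6), an iteration takes $O(n)$ operations.

For the analysis, define

$$U(x):=\frac h\eta\min\big\{8\eta,\ \max\{0,\ f(x)-f(\bar x)+\eta\}\big\},\qquad r(x,v):=1-\chi(\langle g(x),v\rangle).$$

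The function $U$ is locally Lipschitz. Outside $\mathcal C$ it takes an extreme value, so its gradient vanishes wherever it exists there. Hence $\tau\nabla U=g$ almost everywhere, and $U$ is globally $(\bar\gamma/\tau)$-Lipschitz.

Our Lyapunov function is the **free energy**

$$\mathcal F_k:=\mathbb E\Big[U(x_k)+\tfrac12|v_k|^2-\ln r(x_k,v_k)\Big]-\operatorname{Ent}(x_k,v_k).$$

**Proposition 1** *We have $\mathcal F_{k+1}\le\mathcal F_k+1/K$ for $0\le k<K$. Consequently,*

$$\mathbb E\big[U(x_k)+\tfrac12|v_k|^2\big]\le2h\qquad(0\le k\le K).\tag{9}$$

**Remark 3.1** The proof uses neither convexity nor the function $V$. It does use that the oracle describes one fixed function, which is not the case for the oracles of [2]. ∎

**Proof.** By Lemma 1 and $\|t_k\|_2=\sqrt2$,

$$\|v_k\|_2\le\sqrt n+3\bar\gamma K\le\sqrt n\,K,\qquad\|x_k-\bar x\|_2\le2\tau\sqrt n\,K^2.\tag{10}$$

Lemma 1 also shows that $|\ln T'_\gamma(s)|$ grows at most linearly in $|s|$, uniformly in $\gamma$. All expectations below are therefore finite. The entropies are bounded above by (10), and bounded below inductively by the estimates that follow.

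Write $(x,v,t)=(x_k,v_k,t_k)$ and $(y,v_+)=(x_{k+1},v_{k+1})$. The tail of the exponential law equals its density. By Fubini's theorem, every measurable $\psi$ with $|\psi(x,v)|\le 2+|v|$ satisfies

$$\mathbb E\int_0^t\psi(x+\tau t'v,v)\,dt'=\mathbb E\,\psi(y,v).\tag{11}$$

Because $(x,v)$ has a density, almost surely $\tau\nabla U=g$ at almost every point of the line $x+\mathbb Rv$. Thus

$$\mathbb E[U(y)-U(x)]=\mathbb E\langle g(y),v\rangle.\tag{12}$$

The map $(x,v,t)\mapsto(y,v,t)$ preserves volume, so $\operatorname{Ent}(y,v,t)=\operatorname{Ent}(x,v)+1$. Since $\frac12\le r\le\frac32$, the function

$$q(t\mid y,v):=r(y-\tau tv,v)\exp\Big(-\int_0^tr(y-\tau t'v,v)\,dt'\Big)$$

is a probability density in $t\ge0$. Applying (E2) and then (11) with $\psi=r$,

$$\operatorname{Ent}(y,v)\ge\operatorname{Ent}(x,v)+1+\mathbb E\ln r(x,v)-\mathbb E\,r(y,v).\tag{13}$$

For fixed $y$ with $g(y)\ne0$, the velocity update replaces the component $s$ by $T_\gamma(s)$ and leaves the others unchanged. Its Jacobian is $T'_\gamma(s)$, and

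$$|v_+|^2-|v|^2=T_\gamma(s)^2-s^2,\qquad r(y,v)=r_\gamma(s),\qquad r(y,v_+)=r_\gamma(T_\gamma(s)).$$

By (E1), (12) and (13), $\mathcal F_{k+1}-\mathcal F_k$ is at most the expectation of the left side of (7). Points with $g(y)=0$ contribute zero. By the choice of $\bar\gamma$, this expectation is at most $1/K$.

To prove (9), note that (E3) and (10) give $\operatorname{Ent}(x_k,v_k)-\operatorname{Ent}(x_0,v_0)\le n\ln(2K^3)$. Also $\mathbb E\,U(x_0)\le h+\bar\gamma\sqrt n$, and $\ln r$ varies by at most $\ln3$. From $\mathcal F_k\le\mathcal F_0+1$, the left side of (9) is at most

$$h+\bar\gamma\sqrt n+\frac n2+\ln3+1+n\ln(2K^3)\le h+3.5\,n+3n\ln K\le2h.\qquad∎$$

### 3.3 From free energy to descent

**Theorem 1** *Let Assumption 1 hold, and let $K\ge3$ satisfy*

$$K/\ln K\ge480\sqrt n\,\kappa.\tag{14}$$

*Then, with probability at least $1/2$, Algorithm 1 returns a point of value at most $f(\bar x)-\eta$.*

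**Remark 3.2** Assumption 1 forces $\kappa\ge1$, so (14) is met with $K=O(\sqrt n\,\kappa\ln(2n\kappa))$. In [16], $V$ decreases along the iterates. Here it need not. We use $V$ to show that a trajectory remaining in $\mathcal C$ would gain more speed than (9) permits. ∎

**Proof.** Extend $\nabla V$ from $\mathcal C$ to a $\Lambda$-Lipschitz map $W$ on $\mathbb R^n$, and put $Q_k:=\langle W(x_k),v_k\rangle$.

If $x_{k+1}\in\mathcal C$, Lemma 1 and (2) give, almost surely,

$$\big(s-T_\gamma(s)\big)\langle W(x_{k+1}),e\rangle\ge\tfrac12\langle W(x_{k+1}),g(x_{k+1})\rangle\ge\frac{\bar\gamma\mu}{2L}.$$

Outside $\mathcal C$ the velocity does not change. Therefore

$$Q_{k+1}-Q_k\le\Lambda\tau t_k|v_k|^2-\frac{\bar\gamma\mu}{2L}\,\mathbf 1\{x_{k+1}\in\mathcal C\}.\tag{15}$$

By (9), $\|v_k\|_2\le2\sqrt h$. It follows that $\|x_K-\bar x\|_2\le\tau(\sqrt n+2\sqrt2\,K\sqrt h)\le3\tau K\sqrt h$. Hence

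$$\mathbb EQ_0=0,\qquad-\mathbb EQ_K\le2\sqrt h\,|\nabla V(\bar x)|+6\Lambda\tau Kh.$$

Sum (15) and take expectations. Using $\tau h=\bar\gamma\eta/L$ and $\sqrt h/\bar\gamma\le15\sqrt n\ln K$, and then (3) and (14), we obtain

$$\frac1K\sum_{k=1}^K\mathbb P(x_k\in\mathcal C)\le\frac{20\Lambda\eta}{\mu}+\frac{60\sqrt n\,\kappa\ln K}{K}\le\frac14.$$

So $\mathbb P(x_k\in\mathcal C)\le\frac14$ for some $k\ge1$. For this $k$, (9) and Markov's inequality give $\mathbb P(U(x_k)=8h)\le\frac14$. In the remaining case $U(x_k)=0$, which means that $f(x_k)\le f(\bar x)-\eta$. ∎

## 4 Minimization algorithms

### 4.1 Convergence with a fixed metric

**Corollary 1** *Consider the regular case of Section 3.1, with $\eta,\kappa$ from (5), and start at a point of value at most $\overline f-\varepsilon$. Restart Algorithm 1 repeatedly from its output, with the least $K\ge3$ satisfying (14). The expected number of calls needed to reach the value $\underline f+\varepsilon$ is*

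$$O\Big(\sqrt n\,\frac{LD}{\mu}\ln\frac{2nLD}{\mu}\cdot\Big\lceil\frac{\overline f-\underline f}{\eta}\Big\rceil\Big).$$

**Proof.** Until that value is reached, each run lowers $f$ by $\eta$ with conditional probability at least $1/2$. No run raises $f$. ∎

For comparison, the proof of [16, Theorem 2] limits the step size to order $\mu/(\Lambda L^2)$, so its iteration bound is quadratic in $L$.

For convex functions we let $\eta$ shrink with the **gap** $f(\bar x)-f^*$, using the following lemma.

**Lemma 2** *Let $c$ be a positive integer. Suppose that a procedure with parameter $\Delta$ never raises $f$. Suppose also that, when the gap lies in $(\Delta,2\Delta]$, it lowers $f$ by $\Delta/c$ with conditional probability at least $1/2$.*

*Start with gap at most $\Delta_0$. For $i=1,\dots,I$, run the procedure $m_i=\lceil4c+8\ln(1/\delta_i)\rceil$ times with $\Delta=2^{-i}\Delta_0$, where $0<\delta_i<1$. Then the final gap is at most $2^{-I}\Delta_0$ with probability at least $1-\sum_i\delta_i$.*

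**Proof.** If level $i$ starts with gap at most $2\Delta$, then $c$ successes bring the gap to at most $\Delta$. The probability of failure is at most the probability of fewer than $m_i/4$ heads in $m_i$ fair tosses. By Hoeffding's inequality, this is at most $e^{-m_i/8}\le\delta_i$. ∎

**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, with a minimizer $z$ satisfying $|x^\circ-z|\le R$. Suppose that $f$ is convex or, more generally, regular and star-convex about $z$. Let $0<\varepsilon\le LR/2$ and $0<\delta\le1/2$.*

*Given $x^\circ,L,R,\varepsilon,\delta$, restarts of Algorithm 1 find a point with $f(x)-f^*\le\varepsilon$, with probability at least $1-\delta$, using*

$$O\Big(\sqrt n\,\frac{LR}{\varepsilon}\,\ln\frac{nLR}{\varepsilon}\,\ln\frac1\delta\Big)$$

*oracle calls and storage for $O(n)$ real numbers.*

**Proof.** Work with $\hat f(x):=f(x)+L\max\{0,|x-x^\circ|-R\}$. This function is regular, $2L$-Lipschitz and star-convex about $z$. It dominates $f$ and has the same minimum.

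The initial gap is at most $LR$. Every point $\bar x$ with $\hat f(\bar x)\le\hat f(x^\circ)$ therefore satisfies $|\bar x-x^\circ|\le2R$, and so $|\bar x-z|\le3R$.

Apply Lemma 2 with $\Delta_0=LR$, $c=161$, $I=\lceil\log_2(LR/\varepsilon)\rceil$ and $\delta_i=2^{i-I-1}\delta$. At level $i$ the procedure is Algorithm 1 with $\eta=2^{-i}LR/161$. By (4), Theorem 1 applies with $\kappa=7\cdot2^i$. The number of calls is at most a constant times

$$\sum_{i=1}^I\big(\ln(1/\delta)+I-i+1\big)\sqrt n\,2^i\ln(n2^i),$$

which has the stated order. ∎

### 4.2 Line searches and a variable metric

**Theorem 3** *Let $f$ be the maximum of $N\ge2$ affine functions on $\mathbb R^n$ whose slopes have norm at most $L$. Suppose that $\{f\le f(x^\circ)\}$ has diameter at most $R$. Let $0<\varepsilon\le LR/2$ and $0<\delta\le1/2$, and put $\Theta:=\ln(2nLR/\varepsilon)$.*

*Given $x^\circ,N,L,R,\varepsilon,\delta$, restarts of Algorithm 2 below find a point with $f(x)-f^*\le\varepsilon$, with probability at least $1-\delta$, in*

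$$O\big(n^{3/2}\sqrt{\ln N}\;\Theta^{5/2}\ln(\Theta/\delta)\big)$$

*iterations. Each iteration uses one subgradient, $O(\Theta+\ln\ln 4N)$ function values, and at most one rank-one update of a single $n\times n$ matrix.*

The algorithm moves along straight lines inside a sublevel set that shrinks with time. When it meets the boundary, it changes velocity and occasionally dilates the metric.

Fix a minimizer $z$, a point $\bar x$ and a number $\eta>0$ such that

$$|\bar x-z|\le R,\qquad f(\bar x)-f^*\ge80\eta.\tag{16}$$

In this section we reuse the letters $\kappa,h,K$. Put $F:=(f-f(\bar x))/(2\eta)$ and $\kappa:=LR/\eta\ge80$. Let $J$ be the least integer with $J\ge48$ and $2^J>(1+J\kappa^2)^n$, so that $J=O(n\ln(n\kappa))$. Set

$$h:=16J\ln(4N),\qquad\beta:=\frac1{90\sqrt h},\qquad K:=\Big\lceil\frac{2J}\beta\Big\rceil,\qquad r_0:=\frac R{4\kappa}.$$

Since $J\ge48$, we have $K(4N)^{-J}\le1/100$.

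**Algorithm 2** *Put $t_0=0$ and $M_0=(R^2/h)I$. Draw $x_0-\bar x$ and $v_0$ independently and uniformly from the ball of radius $r_0$. For $k=1,\dots,K$, using independent draws, do the following.*

1. *Draw $\theta_k$ uniformly from $[\frac14+\frac{k-1}{4K},\ \frac14+\frac k{4K}]$. Put $x(t)=x_{k-1}+(t-t_{k-1})v_{k-1}$ and $\psi(t)=F(x(t))+t$. If $\psi(1)\le\theta_k$, return $x(1)$. Otherwise solve $\psi(t_k)=\theta_k$ in $(t_{k-1},1)$, and put $x_k=x(t_k)$.*

2. *Put $\xi_k=\nabla F(x_k)$ and $\sigma_k=|\xi_k|_{M_{k-1}}$. With probability $1-\beta$, keep $M_k=M_{k-1}$. With probability $\beta$, **dilate**:*
$$M_k=M_{k-1}-\frac{M_{k-1}\xi_k\xi_k^TM_{k-1}}{2\sigma_k^2},\qquad\text{so that}\qquad M_k^{-1}=M_{k-1}^{-1}+\frac{\xi_k\xi_k^T}{\sigma_k^2}.$$

3. *Draw $\rho_k>0$ with density $\rho e^{-\rho^2/2}$. Obtain $v_k$ by adding to $v_{k-1}$ the multiple of $M_k\xi_k$ for which*
$$1+\langle\xi_k,v_k\rangle=-\rho_k|\xi_k|_{M_k}.$$

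*Give up and return $\bar x$ if $|v_k|>R$, if a step is undefined, or after $K$ iterations.*

The root in Step 1 is unique, because $\psi$ is convex and $\psi(t_{k-1})<\theta_k$ almost surely. A point returned in Step 1 has $F\le-\frac12$, so its value is at most $f(\bar x)-\eta$.

At each $x_k$ we have $F(x_k)>-\frac34$, while $F(z)\le-40$. Convexity gives

$$\langle\xi_k,x_k-z\rangle\ge39,\tag{17}$$

and in particular $\xi_k\ne0$.

Put $\alpha_k=\sqrt2$ at a dilation and $\alpha_k=1$ otherwise, so that $M_k\xi_k=M_{k-1}\xi_k/\alpha_k^2$. Define

$$a_k:=x_k-t_kv_k,\qquad q_k:=\frac{1+\langle\xi_k,v_{k-1}\rangle}{\sigma_k}=\frac{\psi'(t_k)}{\sigma_k}>0.$$

The pair $(a_k,v_k)$ describes the line $t\mapsto a_k+tv_k$ that is followed after iteration $k$.

**Lemma 3** *Fix $\theta_k$, $\alpha_k$ and $M_{k-1}$. Off a null set, $F$ is affine near $x_k$, and the map*

$$(a_{k-1},v_{k-1},\rho_k)\mapsto(a_k,v_k,q_k)$$

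*is injective. It multiplies the measure $da\,dv\,\rho\,d\rho$ of a set by $\alpha_k^{-2}$.*

**Proof.** Drop the index $k$. The line $(a,v)$ meets the surface $F(y)+t=\theta$ at $y$ exactly when $a=y-(\theta-F(y))v$. For fixed $v$, this map $y\mapsto a$ is Lipschitz. It therefore sends the null set of kinks of $F$ to a null set, which we discard.

Where $F$ has slope $\xi$, the map $y\mapsto a$ is affine, with determinant $1+\langle\xi,v\rangle$. This equals $\sigma q$ for the incoming line and $-\sigma\rho/\alpha$ for the outgoing line.

Split each velocity into a multiple of $M_{k-1}\xi$ and a vector $v^\perp$ with $\langle\xi,v^\perp\rangle=0$. The two lines share $y$ and $v^\perp$. Up to a common constant, the measures before and after the iteration are

$$\sigma^2\,dy\,dv^\perp\,q\,dq\,\rho\,d\rho\qquad\text{and}\qquad(\sigma/\alpha)^2\,dy\,dv^\perp\,\rho\,d\rho\,q\,dq.$$

For injectivity, note that the convex function $t\mapsto F(a_k+tv_k)+t$ crosses the level $\theta$ downward at most once. The outgoing line thus determines $y$, $\xi$, $v^\perp$ and $\rho$. The number $q$ then determines the incoming line. ∎

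Only finitely many matrices can occur in a run. Lemma 3 therefore shows, by induction, that $(a_k,v_k)$ has a density and that $\xi_k$ is almost surely defined.

**Proposition 2** *Under (16), Algorithm 2 returns a point in Step 1 with probability at least $0.87$.*

**Proof.** Define

$$H_k:=|v_k|^2_{M_k^{-1}},\qquad D_k:=|x_k-z|_{M_k^{-1}},\qquad u_k:=\frac{\langle\xi_k,x_k-z\rangle}{\sigma_k},\qquad w_k:=\frac1{\sigma_k}.$$

By (17), $w_k\le u_k/39$. Initially $H_0\le h/100$ and $D_0\le2\sqrt h$.

Let $X_k$ be the sum of $u_i$ over the dilations $i\le k$. Call a completed iteration $k$ **good** if $H_k\le h$ and $X_k\le\sqrt h$. Since $M_k\preceq M_0$, a good iteration has $|v_k|\le R$. Let $\zeta$ be the first completed iteration that is not good, or the number of completed iterations if all are good.

*Step 1: pathwise estimates.* With $v^\perp$ as in Lemma 3,

$$v_{k-1}=v^\perp+(q_k-w_k)\frac{M_{k-1}\xi_k}{\sigma_k},\qquad v_k=v^\perp-(\rho_k+\alpha_kw_k)\frac{M_k\xi_k}{\sigma_k/\alpha_k}.$$

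Also $M_k^{-1}v^\perp=M_{k-1}^{-1}v^\perp$. Put $\lambda_k:=q_k+\alpha_k\rho_k+(\alpha_k^2-1)w_k$, which is at least $\rho_k$. Then

$$M_k^{-1}v_k=M_{k-1}^{-1}v_{k-1}-\lambda_k\xi_k/\sigma_k,\tag{18}$$

$$H_k-H_{k-1}=(\rho_k+\alpha_kw_k)^2-(q_k-w_k)^2\le\rho_k^2-q_k^2+\tfrac2{39}\lambda_ku_k.\tag{19}$$

Let $k\le\zeta$. The motion up to $x_k$ lasts at most one unit of time, at speed at most $\sqrt h$ in the current metric. A dilation adds $u_i^2$ to the squared distance to $z$. Using the Cauchy–Schwarz inequality for $u_k$, we get

$$D_k\le3\sqrt h+X_k,\qquad u_k\le|x_k-z|_{M_{k-1}^{-1}}\le4\sqrt h.\tag{20}$$

By (18), iteration $i$ changes $\langle M^{-1}v,x-z\rangle$ by $(t_i-t_{i-1})H_{i-1}-\lambda_iu_i$. The initial value of this quantity is at most $h$. Summing gives

$$\sum_{i\le k}\lambda_iu_i\le2h+\sqrt{H_k}\,D_k\qquad(k\le\zeta).\tag{21}$$

If iteration $k$ is good, the right side is at most $6h$.

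*Step 2: fewer than $J$ dilations occur up to time $\zeta$.* We have $|\xi_k|\le\kappa/(2R)$ and $w_k\le4\sqrt h/39$. Hence $\xi_k\xi_k^T/\sigma_k^2\preceq\kappa^2M_0^{-1}$. Each dilation doubles $\det M^{-1}$. So $J$ dilations would give $2^J\le(1+J\kappa^2)^n$, contrary to the choice of $J$.

*Step 3: the dilations keep the minimizer within reach.* By (20), and (21) with $k=\zeta-1$,

$$\sum_{i\le\zeta}\min\{\rho_i,1\}\,u_i\le6h+4\sqrt h\le7h.$$

The event $\{i\le\zeta\}$ and the number $u_i$ are determined before $\alpha_i$ and $\rho_i$ are drawn. Since $\mathbb E\min\{\rho_i,1\}>0.85$, it follows that $\mathbb E\sum_{i\le\zeta}u_i\le9h$. Thus $\mathbb EX_\zeta\le9\beta h$, and

$$\mathbb P(X_\zeta>\sqrt h)\le\tfrac1{10}.\tag{22}$$

*Step 4: the velocity changes inject little energy.* Let $\mathcal E_k$ be the event that iterations $1,\dots,k$ are completed and good and that

$$\sum_{i\le k}(\rho_i^2-q_i^2)>h/4.$$

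Condition on all the $\theta_i$ and $\alpha_i$. Partition $\mathcal E_k$ according to the list of slopes used at dilations. By Step 2 there are at most $N^J$ lists, and each list fixes all the matrices.

On each part, Lemma 3 shows that

$$(a_0,v_0,\rho_1,\dots,\rho_k)\mapsto(a_k,v_k,q_1,\dots,q_k)$$

is injective and multiplies the measure $da\,dv\prod_i\rho_i\,d\rho_i$ by at least $2^{-J}$. Its image satisfies $|a_k-\bar x|\le3R$ and $|v_k|\le R$.

Let $\omega$ be the volume of the ball of radius $r_0$. With respect to the measure above, the initial variables have probability density $\omega^{-2}\prod_ie^{-\rho_i^2/2}$. On $\mathcal E_k$, this is at most $\omega^{-2}e^{-h/8}\prod_ie^{-q_i^2/2}$.

Change variables and use $\int_0^\infty qe^{-q^2/2}dq=1$. Since $(3R^2/r_0^2)^n=(48\kappa^2)^n\le2^J$,

$$\mathbb P(\mathcal E_k)\le N^J\,2^J\,(48\kappa^2)^n\,e^{-h/8}\le(4N)^{-J}.\tag{23}$$

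The union of the $\mathcal E_k$ therefore has probability at most $1/100$. Similarly, $\mathbb P(\max_k\rho_k^2>h/4)\le Ke^{-h/8}\le1/100$.

*Step 5: conclusion.* Exclude the exceptional events of Steps 3 and 4. Then $D_\zeta\le4\sqrt h$ and $\sum_{i\le\zeta}(\rho_i^2-q_i^2)\le h/2$. By (19) and (21),

$$H_\zeta\le\frac h{100}+\frac h2+\frac2{39}\Big(2h+4\sqrt{hH_\zeta}\Big).$$

If $H_\zeta>h$, the right side is at most $(0.51+\frac{12}{39})H_\zeta<H_\zeta$, which is impossible. Thus every completed iteration is good.

By Step 2, completing all $K$ iterations would require fewer than $J$ dilations among $K$ independent trials, whose expected number is at least $2J$. By Chernoff's bound, this has probability at most $e^{-J/4}<1/100$. The exceptional probabilities sum to at most $0.13$. ∎

**Remark 4.1** The factor $N^J$ in (23) is the cost of letting the metric depend on the trajectory. To trace a path backward, one must know which slopes were used for dilation. This is why Theorem 3 is restricted to piecewise affine functions. ∎

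**Proof of Theorem 3.** We first replace the exact line search by a finite one. In Step 1 of Algorithm 2, bisect $[t_{k-1},1]$ a total of $b:=\lceil\log_2(80K^2\kappa)\rceil$ times, and choose $t_k$ uniformly in the final interval.

Condition on a history of the exact algorithm. On the event that Step 1 does not return, the exact root has density $4K\psi'(t)$ on an interval and density zero elsewhere. On that interval the density is nondecreasing. It is at most $4K\kappa$, because $|v_{k-1}|\le R$. Its total variation as a function of $t$ is thus at most $8K\kappa$.

Bisection replaces this density by its averages over intervals of length at most $2^{-b}$. The two densities differ in $L^1$ by at most $8K\kappa2^{-b}\le1/(10K)$.

Later iterations depend on $\theta_k$ only through $t_k$. The two algorithms can therefore be coupled to agree throughout with probability at least $0.9$. By Proposition 2, the finite version lowers $f$ by $\eta$ with probability greater than $1/2$. It never returns a point worse than $\bar x$.

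Now apply Lemma 2 with $\Delta_0=LR$, $c=80$, $I=\lceil\log_2(LR/\varepsilon)\rceil$ and $\delta_i=\delta/I$, taking $\eta=\Delta/80$. The diameter assumption gives (16) whenever the gap exceeds $\Delta$. At every level,

$$J=O(n\Theta),\qquad K=O\big((n\Theta)^{3/2}\sqrt{\ln N}\big),\qquad b=O(\Theta+\ln\ln4N).$$

There are $O(\Theta\ln(\Theta/\delta))$ runs in all, which gives the bound. ∎

## 5 Conclusion

A smooth descent function, combined with a Lyapunov function for the law of the iterates, yields bounds that are linear in the Lipschitz constant, at the cost of a factor $\sqrt n$ and a logarithm. For Lipschitz convex functions this replaces $\varepsilon^{-2}$ by $\sqrt n\,\varepsilon^{-1}$ with linear storage. For convex piecewise affine functions with polynomially many pieces and bounded sublevel sets, a variable metric lowers the exponent of $n$ in the ellipsoid bound from $2$ to $3/2$, up to logarithmic factors.

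We leave open whether the exponent $3/2$ can be reached without a bundle for every convex function, and whether randomization can be removed.
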